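# The Optimal Success Probability of Exact Subgraph Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In subgraph alignment one observes an Erdős–Rényi graph $\mathrm{ER}(n,p)$ and an anonymized copy of the subgraph induced by $m$ random vertices. The task is to recover these vertices, or their labels as well. We show that the optimal success probability is, up to $o(1)$, a product of three explicit factors. This gives necessary and sufficient conditions for exact set recovery and exact permutation recovery for every sequence $(n,m,p)$, with no density assumption. The entropy threshold $mh(p)=2\log n$ of Shiu, Cheng and Wang is correct, with a bounded window, when $\log m\le(1-\varepsilon)\sqrt{(1-\log 2)\log n}$. It fails when $\log m\ge(1+\varepsilon)\sqrt{(1-\log 2)\log n}$, where vertices of low degree set the threshold. For $m\sim n^\alpha$ the threshold is $mp=\log m+(\lfloor1/\alpha\rfloor-1)\log\log m$, and we find the limiting success probability inside its window.

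## I. Introduction

Graph alignment asks for the hidden vertex correspondence between two related graphs. When one graph is only a fragment of the other, as with a molecular motif or an anonymized part of a social network, the fragment must also be located. Shiu, Cheng and Wang [1]–[3] modeled this task by drawing $G\sim\mathrm{ER}(n,p)$ and revealing an anonymized copy of the subgraph induced by $m$ random vertices.

In [1] they conjectured that the vertex set can be recovered if $\frac m2h(p)-\log n\to\infty$, and cannot if this quantity tends to $-\infty$. Here $h$ is the binary entropy. Their revised paper [2] has the best general bounds we know of. Recovery is not achievable if $mh(p)\le(2-\varepsilon)\log n$. For $p\le1/2$, it is achievable if $mh(p)\ge(2+\varepsilon)\log n$ and $mp-C_\varepsilon\log m\to\infty$, where $C_\varepsilon=64(2+\varepsilon)^2/\varepsilon^2$. The sparse regime and the critical window are left open. In particular, these bounds do not locate the threshold for any pattern of polynomial size.

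Our contributions are as follows.

1. ***Optimal success probability.*** We determine the optimal probability of permutation recovery up to $o(1)$ for all parameters. We do the same for set recovery unless both $n-m$ and $mp$ are bounded. In that corner we show only that the probability stays away from $1$.
2. ***Information-theoretic limits.*** We give necessary and sufficient conditions for both criteria, for all parameters. They confirm the converse half of the conjecture in [1], disprove its achievability half, and locate the pattern size at which it breaks down.
3. ***Proof techniques.*** We describe all competing copies of the pattern. Whenever the success probability does not vanish, the ones that matter either avoid the true copy or exchange a few mutually distant vertices of low degree.

### A. Related Work

Apart from [1]–[3], the closest work is that of Krivelevich and Zhukovskii [4] on the number of non-isomorphic induced subgraphs of $\mathrm{ER}(n,p)$. Their proofs show that for $m\sim n/2$ a random induced subgraph is unique if $np\ge(2+\varepsilon)\log n$, and is not unique if $np\le(2-\varepsilon)\log n$. They identify one-vertex exchanges as the main cause of non-uniqueness. The isolated-vertex obstruction used below appears in [4] and in [2].

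For two *independent* random graphs of constant density, Chatterjee and Diaconis [5] and Surya, Warnke and Zhu [6] found the threshold for induced containment. The Gaussian and Poisson behavior behind our factor $\Gamma$ was discovered in that setting in [6].

Mossel et al. [7] and Lee et al. [8] study approximate recovery of a planted subgraph. Huleihel [9] studies exact recovery at constant edge densities, where the sparsest layer of the pattern is decisive. Huang, Song and Yang [10] treat partially correlated graphs. Our thresholds also involve two classical ones, for asymmetry [11] and for minimum degree [12]. The size-bias identity in Lemma 5 is standard in planted models (see [7]), and its use for Poisson approximation is the Stein–Chen idea [13].

### B. Overview of the Paper

Section II defines the problem, Section III states the results, and Section IV proves them. Section V concludes. The appendices prove two auxiliary lemmas and compare our results with earlier ones.

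### C. Notation

Logarithms are natural, $h=h(p)=-p\log p-(1-p)\log(1-p)$, and $(n)_m=n!/(n-m)!$. Limits are taken along sequences $(n,m,p)$ with $n\to\infty$, and w.h.p. means with probability $1-o(1)$. We write $N(v)$ for a neighborhood in $G$, and $N_H(u)$ and $\deg u$ for a neighborhood and a degree in $H$. The number of automorphisms of $H$ is $\mathrm{Aut}_H$. Throughout,
$$q=1-p,\qquad k=n-m,\qquad d=mp .$$

## II. Problem Formulation

### A. Erdős–Rényi Subgraph Pair Model

Let $1\le m<n$. Draw $G\sim\mathrm{ER}(n,p)$ and, independently, a uniform $m$-set $S\subset[n]$ with a uniform bijection $\pi:S\to[m]$. Let $H=G[S]$, and let $H_\pi$ be $H$ relabeled by $\pi$. The observation is $(G,H_\pi)$. Complementing both graphs exchanges $p$ and $q$, so we assume $0<p\le1/2$.

### B. Recovery Criterion

Maximizing over estimators based on $(G,H_\pi)$, define
$$P_{\rm set}=\max\Pr(\hat S=S),\qquad P_{\rm perm}=\max\Pr(\hat S=S,\ \hat\pi=\pi).$$
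*Exact set recovery* is achievable if $P_{\rm set}\to1$. *Exact permutation recovery* is achievable if $P_{\rm perm}\to1$.

## III. Main Results

Let $\psi(t)=(1-e^{-t})/t=\mathbb E[1/(1+\mathrm{Poi}(t))]$. This is the chance of guessing correctly among the truth and a Poisson number of rivals. Each of our three factors accounts for one kind of rival.

**Disjoint copies.** With $\xi$ standard normal, put
$$\Delta=\binom m2h-\log(n)_m,\qquad \tau=\sqrt{\tbinom m2pq}\,\log\frac qp,\qquad \Gamma=\mathbb E\,\psi\big(e^{\tau\xi-\Delta}\big).$$

**Vertices of low positive degree.** A pattern vertex has degree $j$ with probability $b_j$. It then has on average $\lambda_j$ substitutes outside $S$. Here
$$b_j=\binom{m-1}jp^jq^{m-1-j},\qquad\lambda_j=kp^jq^{m-1-j},$$
and we put
$$\Lambda=m\sum_{j=1}^{m-1}b_j\big(1-\psi(\lambda_j)\big).$$

**Isolated vertices.** Let $x=mq^{m-1}$ and $y=kq^{m-1}$. For independent $X\sim\mathrm{Poi}(x)$ and $Y\sim\mathrm{Poi}(y)$, put
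$$\Phi_{\rm set}=\mathbb E\frac{X!\,Y!}{(X+Y)!},\qquad\Phi_{\rm perm}=\mathbb E\frac{Y!}{(X+Y)!}.$$

**Theorem 1 (Optimal Success Probability).** *For every sequence $(n,m,p)$,*
$$P_{\rm perm}=\Gamma e^{-\Lambda}\Phi_{\rm perm}+o(1).$$
*If $k+d\to\infty$, then also*
$$P_{\rm set}=\Gamma e^{-\Lambda}\Phi_{\rm set}+o(1).$$
*If $k$ and $d$ are bounded, then $\limsup P_{\rm set}<1$.*

**Theorem 2 (Achievability–Converse Pair).** *For every sequence $(n,m,p)$, exact set recovery is achievable if and only if*
$$\frac{\Delta}{1+\tau}\to\infty,\tag{C1}$$
$$m\sum_{j\ge1}b_j\min\{1,\lambda_j\}\to0,\tag{C2}$$
$$mp-\log\min\{m,n-m\}\to\infty.\tag{C3}$$
*Exact permutation recovery is achievable if and only if* (C1) *and* (C2) *hold and $mp-\log m\to\infty$.*

The next two results show which condition is decisive. Let $\gamma_*=1/(1-\log2)\approx3.26$. For $\gamma>0$, let $c(\gamma)$ be the unique root $c>\gamma$ of
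$$c-\gamma-\gamma\log(c/\gamma)=1,$$
and let $c(0)=1$.

**Corollary 3 (Phase Diagram).** *Suppose $m\to\infty$, $m\le n/2$ and $\log n/(\log m)^2\to\gamma\in[0,\infty]$.*

*(a) If $\gamma>\gamma_*$, then $P_{\rm set}$ and $P_{\rm perm}$ equal $\Gamma+o(1)$. They tend to $1$ if $\frac m2h-\log n\to\infty$, and to $0$ if $\frac m2h-\log n\to-\infty$.*

*(b) If $\gamma<\gamma_*$ and $\varepsilon>0$ is fixed, then both tend to $1$ if $mp\ge(c(\gamma)+\varepsilon)\log m$, and to $0$ if $mp\le(c(\gamma)-\varepsilon)\log m$. Moreover $c(\gamma)>2\gamma$, whereas the entropy threshold is at $mp=(2\gamma+o(1))\log m$.*

**Corollary 4 (Patterns of Polynomial Size).**

*(a) Let $m\sim n^\alpha$ with $\alpha\in(0,1)$ fixed, and put $r=\lfloor1/\alpha\rfloor-1$. Suppose*
$$mp-\log m-r\log\log m\to\kappa\in[-\infty,\infty].$$
*Then $P_{\rm set}$ and $P_{\rm perm}$ tend to $1$ if $\kappa=\infty$ and to $0$ if $\kappa=-\infty$. For finite $\kappa$, with $a=e^{-\kappa}$, both tend to*
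$$\begin{cases}\exp(-a/r!),&1/\alpha\notin\mathbb N,\\ \exp\big(-(a-1+e^{-a})/r!\big),&1/\alpha\in\mathbb N.\end{cases}$$

*(b) If $m\ge n^{1/2+\varepsilon}$ for a fixed $\varepsilon>0$, then exact set recovery is achievable if and only if* (C3) *holds. Exact permutation recovery is achievable if and only if $mp-\log m\to\infty$.*

We close the section by reducing the problem to counting. By symmetry, take $S=[m]$ and $\pi=\mathrm{id}$. An *embedding* is an injection $\sigma:S\to[n]$ that maps edges of $H$ to edges of $G$ and non-edges to non-edges. Let $Z$ be the number of embeddings. The number of their distinct images is $Z_{\rm set}=Z/\mathrm{Aut}_H$.

Let $Z^\circ$ count the embeddings of $H$ into an *independent* $\mathrm{ER}(n,p)$ graph. With $e_H$ the number of edges of $H$, put
$$\mu=\mathbb E[Z^\circ\mid H]=(n)_m\,p^{e_H}q^{\binom m2-e_H}.$$

**Lemma 5.** *We have $P_{\rm perm}=\mathbb E[1/Z]$ and $P_{\rm set}=\mathbb E[1/Z_{\rm set}]$. For fixed $m$ and $p$, both are non-increasing in $k$. Moreover,*
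$$\mu\Pr(Z=j\mid H)=j\Pr(Z^\circ=j\mid H),\qquad\mathbb E[1/Z\mid H]\le1/\mu.\tag{1}$$

*Proof.* See Appendix A. ∎

## IV. Proof of Main Theorems

It suffices to prove each limit statement along a further subsequence of an arbitrary subsequence. We therefore assume that $m,k,d,x,y,\Lambda,\Gamma$ and, when $m\to\infty$, $d/\log m$ have limits in $[0,\infty]$. We also assume that
$$\frac{2\log n}{mh}\to\rho\in[0,\infty].$$
Sections IV-A and IV-B contain estimates common to all regimes. Sections IV-C to IV-E treat three regimes, and Section IV-F combines them.

### A. Preliminary Estimates

For a set $P$ of pairs in $S$, let $e(P)$ be the number of edges in $P$, and let
$$W(P)=e(P)\log\frac1p+(|P|-e(P))\log\frac1q.$$
We write $e(U),W(U)$ for the pairs inside $U$, and $e(U,V),W(U,V)$ for the pairs between disjoint sets $U$ and $V$. Then
$$W(P)-|P|h=(e(P)-p|P|)\log\frac qp,\qquad0\le p\log\frac qp\le h.\tag{2}$$
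If a fixed injection $\sigma$ satisfies $\sigma(P)\cap P=\emptyset$, conditioning on the pairs in $P$ gives
$$\Pr\big(\sigma\text{ preserves every pair of }P,\ W(P)\ge w\big)\le e^{-w}.\tag{3}$$

Since $\mu=(n)_me^{-W(S)}$, the variable $\log\mu$ has mean $-\Delta$ and variance $\tau^2$. From $(n/e)^m\le(n)_m\le n^m$ and $p\log^2(1/p)\le1$ we get
$$\Delta=m\Big(\frac m2h-\log n+O(1)\Big),\qquad\tau\le m.\tag{4}$$
Thus $\Gamma\to1$ if $\frac m2h-\log n\to\infty$, and $\Gamma\to0$ if $\frac m2h-\log n\to-\infty$.

If $d\to\infty$, then
$$\log m=o(mh),\qquad\mathbb E\psi(\mu)=\Gamma+o(1).\tag{5}$$
The first claim holds because $mh\ge d\log(m/d)\ge\min\{\frac d2\log m,\sqrt m\log2\}$. The second follows from the central limit theorem for $e_H$ in Kolmogorov distance, since $\psi$ is bounded and monotone.

The function $1-\psi$ is increasing and concave, and $t\psi(t)$ is increasing. Hence
$$e^{-1}\min\{1,t\}\le1-\psi(t)\le\min\{1,t\},\qquad\Big|\log\frac{\psi(t)}{\psi(t')}\Big|\le\Big|\log\frac t{t'}\Big|.\tag{6}$$
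The $j$th term of $\Lambda$ is therefore at most $mb_j\lambda_j=xy\binom{m-1}j(p/q)^{2j}$, and
$$\Lambda\le xy\big[(1+p^2/q^2)^{m-1}-1\big].\tag{7}$$

Suppose $m\to\infty$ and $d=O(\log m)$, and fix $\ell\ge1$. Uniformly in $j=O(\log m)$, Stirling's formula gives
$$\Pr(\mathrm{Bin}(m-\ell,p)=j)\sim\frac{e^{-d}d^j}{j!}=e^{-I(j)}m^{o(1)},\qquad I(j)=d-j+j\log\frac jd.\tag{8}$$

Finally, let $X_H$ count the isolated vertices of $H$. Let $Y_G\sim\mathrm{Bin}(k,q^m)$ count the vertices outside $S$ with no neighbor in $S$. Permuting or exchanging such vertices shows that
$$Z\ge X_H!,\qquad Z_{\rm set}\ge1+X_HY_G.\tag{9}$$
We have $\mathbb EX_H=x$ and $\operatorname{Var}X_H\le x+x^2p/q$. If $x\to\infty$, then $p\to0$, and so $X_H\to\infty$ in probability.

### B. Embeddings That Move Many Vertices

Put $D=m^2h/2$. If $d\to\infty$, then $m\log m=o(D)$ by (5).

**Lemma 6.** *If $d\to\infty$, then w.h.p. $W(U)=|U|^2h/2+o(D)$ uniformly over $U\subseteq S$, and $W(U)\le|U|mh/4$ whenever $|U|\le m/20$.*

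*Proof.* See Appendix B. ∎

For an injection $\sigma:S\to[n]$, define
$$T=\{u:\sigma(u)\ne u\},\quad F=S\setminus T,\quad A=\{u:\sigma(u)\notin S\},\quad B=T\setminus A.$$
Injectivity gives $\sigma(B)\subseteq T$. The graph with edges $\{u,\sigma(u)\}$, $u\in B$, has maximum degree at most two and is thus 3-colorable. So there is a set $B'\subseteq B$ with $|B'|\ge|B|/3$ and $\sigma(B')\cap B'=\emptyset$. If $\sigma$ is an embedding, then
$$N(u)\cap F=N(\sigma(u))\cap F\qquad\text{for all }u\in T.\tag{10}$$
Call $\sigma$ *$\varepsilon$-far* if $|T|>\varepsilon m$, and *disjoint* if $A=S$. Given $H$, the expected number of disjoint embeddings is at most $\mu$.

**Lemma 7.** *Suppose $d\to\infty$ and $\rho\le1$. Fix $\varepsilon\in(0,1)$ and $M>0$. Then w.h.p. $H$ has no $\varepsilon$-far automorphism, and*
$$\Pr(\mu\le M\text{ and some }\varepsilon\text{-far embedding is not disjoint})\to0.$$
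*If $\rho<1$, then w.h.p. there is no $\varepsilon$-far embedding.*

*Proof.* We intersect all events with the event of Lemma 6, which depends only on $H$.

First suppose $|B|\ge\varepsilon m/2$, so that $|B'|\ge\varepsilon m/6$. There are at most $(m+1)^m=e^{o(D)}$ choices of $B'$ and $\sigma|_{B'}$. Apply (3) to the pairs inside $B'$. Each choice has probability at most $\exp(-(\varepsilon^2/36-o(1))D)$, so w.h.p. no such embedding exists. This covers automorphisms, for which $B=T$.

Every remaining $\varepsilon$-far injection has $\theta:=|A|/m\ge\varepsilon/2$. Let $R=S\setminus A$. Pairs meeting $A$ are mapped to pairs not contained in $S$, so
$$\Pr(\sigma\text{ is an embedding}\mid H)\le e^{-W(S)+W(R)}.\tag{11}$$
At most $(2m)^mn^{\theta m}=e^{(\rho\theta+o(1))D}$ injections have a given value of $\theta$. Also $W(S)-W(R)=(\theta(2-\theta)+o(1))D$. The conditional expected number of embeddings with this $\theta$ is thus at most
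$$\exp\big(-(\theta(2-\theta-\rho)-o(1))D\big),$$
uniformly in $\theta$. There are at most $m$ values of $\theta$. Summing rules out all $\theta\ge\varepsilon/2$ if $\rho<1$, and all $\theta\in[\varepsilon/2,19/20]$ if $\rho=1$.

It remains to treat $\rho=1$ and $1\le r:=|R|\le m/20$. By (5), $k=e^{(1/2+o(1))mh}$. The number of injections with a given $r$ is at most $m^{2r}(n)_{m-r}\le m^{2r}(n)_m/k^r$. By (11) and Lemma 6, the conditional expected number of these embeddings is at most
$$\mu\sum_{r\ge1}\Big(\frac{m^2e^{mh/4}}k\Big)^r,$$
which is $o(1)$ when $\mu\le M$. ∎

### C. The Dense Regime

**Proposition 8.** *Suppose $d\to\infty$, $d/\log m\to\infty$ and $\rho\le1$. Then $x\to0$ and $\Lambda\to0$, and both $P_{\rm set}$ and $P_{\rm perm}$ equal $\Gamma+o(1)$.*

*Proof.* We have $x\le2me^{-d}\to0$, and eventually $n\le e^{0.6mh}$. By (2), (5), (6) and Chernoff's bound,
$$\Lambda\le m\Pr\big(\mathrm{Bin}(m-1,p)<0.8(m-1)p\big)+mne^{-0.8(m-1)h}\to0.$$

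We next exclude embeddings with $1\le t:=|T|\le m/10$. W.h.p., for every such set $T$ and every $U\subseteq T$ with $|U|\ge t/6$, we have $e(U,F)\ge\frac89p|U||F|$. Indeed, the failure probability is at most $\sum_{t\ge1}(2m)^te^{-\Omega(td)}=o(1)$. On this event, (2) gives $W(U,F)\ge0.8|U|mh$. We now apply (3) to the pairs between $U$ and $F$.

- If $|A|\ge t/2$, take $U=A$. There are at most $(2m)^t$ choices of $(T,A)$, and $n^{|A|}\le e^{0.6|A|mh}$ choices of $\sigma|_A$. The total probability is at most $(2m)^te^{-0.1tmh}$.
- Otherwise take $U=B'$, which has size at least $t/6$. There are at most $(2m^2)^t$ choices of $(T,B',\sigma|_{B'})$. The total probability is at most $(2m^2)^te^{-0.1tmh}$.

Both bounds sum to $o(1)$ over $t\ge1$. Together with Lemma 7, this shows that $\mathrm{Aut}_H=1$ w.h.p., so $P_{\rm set}=P_{\rm perm}+o(1)$. If $\rho<1$, it also shows that $Z=1$ w.h.p., and $\Gamma\to1$ by (4).

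Now let $\rho=1$, so that $m^2/n\to0$, and fix $M$. If $Z'$ counts the disjoint embeddings, we have shown that $\Pr(\mu\le M,\ Z\ne1+Z')\to0$. Given $H$, the variable $Z'$ is distributed as the number of embeddings counted by $Z^\circ$ that avoid $S$. The expected number that meet $S$ is at most $\mu m^2/n$.

Discard a set of graphs $H$ of probability $o(1)$. Uniformly over the remaining $H$ with $\mu\le M$, the conditional laws of $Z$ and $1+Z^\circ$ are then at total variation distance $o(1)$. For each fixed $j$, (1) gives
$$(j+1)\Pr(Z^\circ=j+1\mid H)=\mu\Pr(Z^\circ=j\mid H)+o(1).$$
By induction, $\Pr(Z^\circ=j\mid H)=\Pr(Z^\circ=0\mid H)\mu^j/j!+o(1)$. These laws have mean at most $M$ and are therefore tight, which forces $\Pr(Z^\circ=0\mid H)=e^{-\mu}+o(1)$. Thus $\mathbb E[1/Z\mid H]=\psi(\mu)+o(1)$.

When $\mu>M$, both $\mathbb E[1/Z\mid H]$ and $\psi(\mu)$ are at most $1/M$. Letting $M\to\infty$ and using (5) finishes the proof. ∎

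### D. The Sparse Regime

**Proposition 9.** *Suppose $d\to\infty$, $d=O(\log m)$, $\rho\le1$, and $x$ and $\Lambda$ are bounded. Then both formulas of Theorem 1 hold.*

*Proof.* Since $x$ is bounded, $d=\Theta(\log m)$.

**Step 1: A degree cutoff.** Let $j_*$ be the largest $j$ with $\lambda_j\ge1$, or $0$ if there is none. It has three properties.

- We have $j_*\le(\frac12+o(1))d$, because $\lambda_j\le np^j$ and $\log n\le(\frac12+o(1))d\log(1/p)$.
- We have $mb_{j_*}\le x+e\Lambda=O(1)$, by (6).
- We have $n\le m^{j_*+O(1)}$, because $\lambda_{j_*+1}<1$, $p\ge1/m$ and $q^{-m}=m^{O(1)}$.

Put $J=j_*+\lceil\sqrt{\log m}\rceil$, so that eventually $J<d$. By (8),
$$b_J\le(1+o(1))b_{j_*}d^{J-j_*}\le m^{-1+o(1)},$$
and hence $I(J)\ge(1-o(1))\log m$.

For $z\in(0,1]$ we have the Chernoff bound
$$\Pr(\mathrm{Bin}(N,p)\le t)\le z^{-t}e^{-Np(1-z)}.\tag{12}$$
Fix $\varepsilon>0$ with $\varepsilon d\le0.05\log m$, and take $z=J/d$. For all $s\ge1$ and $N\ge(1-\varepsilon)sm$, we get
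$$\Pr(\mathrm{Bin}(N,p)\le sJ)\le e^{-s(I(J)-\varepsilon d)}\le m^{-0.9s}.\tag{13}$$
For fixed $\ell$, the same choice of $z$ gives
$$\Pr(\mathrm{Bin}(m-\ell,p)\le J)\le m^{-1+o(1)}.\tag{14}$$

Let $L=\{u\in S:\deg u\le J\}$. The following hold w.h.p.

- **(P1)** No $u\in S$ and $v\in[n]\setminus\{u\}$ have $J$ or more common neighbors in $S$.
- **(P2)** No $K\subset S$ with $H[K]$ connected and $2\le|K|\le\varepsilon m$ has $e(K,S\setminus K)\le J|K|$.
- **(P3)** We have $|L|\le m^{0.2}$, and no two vertices of $L$ are adjacent or have a common neighbor in $S$.

Indeed, (P1) fails with probability at most
$$mn(d^2/m)^J\le\exp\big(-(\log m)^{3/2}+O(\log m\log\log m)\big)\to0.$$
For (P2), choose a spanning tree of $K$ and apply (13) to the pairs leaving $K$. The failure probability is at most
$$\sum_{2\le s\le\varepsilon m}\binom mss^{s-2}p^{s-1}m^{-0.9s}\le m\sum_{s\ge2}(edm^{-0.9})^s\to0.$$
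For (P3), (13) gives $\mathbb E|L|\le m^{0.1}$, and (P2) excludes adjacent pairs. The expected number of pairs in $L$ with a common neighbor is at most $m^3p^2m^{-1.8}\to0$.

**Step 2: The embeddings close to the truth.** Let $L_0$ be the set of isolated vertices of $H$, and let $L_+=L\setminus L_0$. Define
$$C_0=\{v\notin S:N(v)\cap(S\setminus L)=\emptyset\},$$
$$C_u=\{v\notin S:N(v)\cap(S\setminus L)=N_H(u)\}\qquad(u\in L_+).$$
Under (P3), the sets $N_H(u)$ for $u\in L_+$ are disjoint nonempty subsets of $S\setminus L$. So $C_0$ and the sets $C_u$ are pairwise disjoint.

Call an injection *local* if it fixes $S\setminus L$ pointwise, maps $L_0$ into $L_0\cup C_0$, and maps each $u\in L_+$ into $\{u\}\cup C_u$. The number of local injections is
$$\tilde Z=\frac{(X_H+|C_0|)!}{|C_0|!}\prod_{u\in L_+}(1+|C_u|).$$

*Under* (P1)–(P3)*, every embedding with $|T|\le\varepsilon m$ is local.* By (10) and (P1), each vertex of $T$ has fewer than $J$ neighbors in $F$. All edges of $H$ leaving a component of $H[T]$ end in $F$. By (P2), every such component is therefore a single vertex. Hence $T\subseteq L$, and $N_H(u)\subseteq F$ for every $u\in T$. There are two possibilities for $u\in T$.

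- If $\sigma(u)\in S$, then $\sigma(u)\in T$, and (10) gives $N_H(u)=N_H(\sigma(u))$. By (P3), both vertices lie in $L_0$.
- If $\sigma(u)\notin S$, use (10) and $N_H(u)\subseteq S\setminus L\subseteq F$. They give $\sigma(u)\in C_u$ when $u\in L_+$, and $\sigma(u)\in C_0$ when $u\in L_0$.

This proves the claim. With Lemma 7, it also gives $\mathrm{Aut}_H=X_H!$ w.h.p.

*For fixed $M\in\mathbb N$, w.h.p. at least $\min\{\tilde Z,M\}$ local injections are embeddings.* Expose $H$, assuming (P3), and the pairs between $S\setminus L$ and $[n]\setminus S$. Keep the first $M$ elements of each of the sets $C_0$ and $C_u$, or the whole set if it is smaller. At least $\min\{\tilde Z,M\}$ local injections use only kept vertices outside $S$.

There are $O(m^{0.4})$ pairs joining a kept vertex to $L$ or to another kept vertex. They are still unexposed, so w.h.p. none is an edge. Since $L$ is an independent set, all these local injections are then embeddings.

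**Step 3: The role of $\mu$.** The point probabilities of $e_H$ are $O((md)^{-1/2})$, and each additional edge divides $\mu$ by $q/p\to\infty$. So $\Pr(1/M\le\mu\le M)\to0$ for every fixed $M$. This has three consequences.

- By (5), $\Gamma=\Pr(\mu\le1)+o(1)$.
- By (1), $\mathbb E[Z^{-1}\mathbf 1\{\mu>1\}]\to0$.
- The probability that $\mu\le1$ and a disjoint embedding exists is at most $\mathbb E[\mu\mathbf 1\{\mu\le1\}]\to0$.

Combining these with Lemma 7 and Step 2, we obtain
$$\frac1Z-\frac{\mathbf 1\{\mu\le1\}}{\tilde Z}\to0,\qquad\frac1{Z_{\rm set}}-\frac{X_H!\,\mathbf 1\{\mu\le1\}}{\tilde Z}\to0\tag{15}$$
in probability. The second limit uses the tightness of $X_H$. All terms lie in $[0,1]$, so the limits also hold in mean.

**Step 4: Averaging over the outside vertices.** Condition on a graph $H$ satisfying (P3). The sizes $|C_0|$ and $|C_u|$ are multinomial counts from $k$ trials, with means $q^{1-|L|}y$ and $q^{1-|L|}\lambda_{\deg u}$. Their cell probabilities sum to at most $(|L|+1)q^{m-|L|}=O(m^{-0.8})$.

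We use the bound $d_{\rm TV}(\mathrm{Bin}(k,\beta),\mathrm{Poi}(k\beta))\le\beta$ from [13]. Apply it to the total count, and then split the total among the cells. The counts are thus within total variation distance $o(1)$ of independent Poisson variables with the same means.

For $Y\sim\mathrm{Poi}(y)$, put $g_i(y)=\mathbb E[Y!/(i+Y)!]$. Also put $\Psi=\prod_{u\in L_+}\psi(\lambda_{\deg u})$. The factor $q^{1-|L|}=1+o(1)$ in the means can be dropped. By (6), it changes $\Psi$ by a factor $\exp(O(p|L|^2))=1+o(1)$. It changes $g_i(y)$ by $o(1)$ for fixed $i$, since $g_i$ is continuous on $[0,\infty]$. As $X_H$ is tight, (15) gives
$$\begin{aligned}P_{\rm perm}&=\mathbb E\big[\mathbf 1\{\mu\le1\}\,\Psi\,g_{X_H}(y)\big]+o(1),\\ P_{\rm set}&=\mathbb E\big[\mathbf 1\{\mu\le1\}\,\Psi\,X_H!\,g_{X_H}(y)\big]+o(1).\end{aligned}\tag{16}$$

**Step 5: Averaging over $H$.** Fix $z\in[0,1]$. Let $f(0)=1-z$, let $f(j)=1-\psi(\lambda_j)$ for $1\le j\le J$, and let $f(j)=0$ for $j>J$. Then $\Psi z^{X_H}=\prod_{u\in S}(1-f(\deg u))$. The terms of $\Lambda$ with $j>J$ sum to at most $m\lambda_{J+1}\le m(p/q)^{J-j_*}\to0$. Hence
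$$\nu:=m\sum_jb_jf(j)=x(1-z)+\Lambda+o(1).$$
We claim that, for each fixed $\ell$,
$$m^\ell\,\mathbb E\Big[\mathbf 1\{\mu\le1\}\prod_{u=1}^\ell f(\deg u)\Big]=\Gamma\nu^\ell+o(1).\tag{17}$$
By (14), graphs with an edge inside $[\ell]$ contribute at most $m^\ell\cdot\ell^2p\cdot m^{-\ell+o(1)}=o(1)$.

Given that there is no such edge, the $\ell$ degrees are independent $\mathrm{Bin}(m-\ell,p)$ variables. By (8), their point probabilities are $(1+o(1))b_j$ uniformly for $j\le J$. Given also any degrees at most $J$, we have $e_H=e(S\setminus[\ell])+O(\log m)$. The same relation holds w.h.p. without conditioning.

The variable $e(S\setminus[\ell])$ is independent of the conditioning and has point probabilities $O((md)^{-1/2})$. The event $\{\mu\le1\}$ says that $e_H$ is at least a deterministic value. Its conditional probability is therefore $\Pr(\mu\le1)+o(1)=\Gamma+o(1)$, uniformly in the degrees. This proves (17).

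Apply the Bonferroni inequalities to $\prod_u(1-f(\deg u))$. Since $\nu$ is bounded, (17) gives
$$\mathbb E\big[\mathbf 1\{\mu\le1\}\Psi z^{X_H}\big]=\Gamma e^{-\Lambda}e^{-x(1-z)}+o(1).$$
By the continuity theorem for generating functions, for each fixed $i$,
$$\mathbb E\big[\mathbf 1\{\mu\le1\}\Psi\,\mathbf 1\{X_H=i\}\big]=\Gamma e^{-\Lambda}\frac{e^{-x}x^i}{i!}+o(1).$$
Substituting in (16) and using the tightness of $X_H$ proves the proposition. ∎

### E. Patterns with Many Isolated Vertices

**Proposition 10.** *Suppose $d\to\infty$, $x\to\infty$ and $y$ is bounded. Then $P_{\rm set}$ and $\Gamma e^{-\Lambda}\Phi_{\rm set}$ both equal $e^{-y}+o(1)$.*

*Proof.* Here $k=o(m)$, eventually $d\le\log m$, and $q^m\sim e^{-d}$. By (5), $\rho=0$, so $\Gamma\to1$. By (7), $\Lambda=O(yd^2e^{-d})\to0$. Since $x\to\infty$, we have $\Phi_{\rm set}=e^{-y}+o(1)$.

Also $\Pr(Y_G=0)=e^{-y}+o(1)$. By (9), the event $\{Y_G\ge1\}$ contributes $o(1)$ to $P_{\rm set}$. It remains to show that $\Pr(Y_G=0,\ Z_{\rm set}>1)\to0$.

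By Lemma 7, w.h.p. every embedding has $|T|\le m/5$. Since $n^2m^3p^6\to0$, w.h.p. no two vertices of $G$ have three common neighbors in $S$.

Consider $v\notin S$ and $K\subset S$ with $1\le s=|K|\le m/5$. Call $(v,K)$ *bad* if both of the following hold:

- at most $2(s+1)$ edges join $K\cup\{v\}$ to $S\setminus K$;
- either $G[K\cup\{v\}]$ is connected, or $G[K\cup\{v,w\}]$ is connected for some $w\in S\setminus K$.

For a given $s$, the expected number of spanning trees witnessing the second condition is at most
$$k\binom ms\big[(s+1)^{s-1}p^s+m(s+2)^sp^{s+1}\big]\le k(Cd)^{s+1},$$
with $C$ an absolute constant. At least $(s+1)(m-s-1)\ge0.75(s+1)m$ pairs between $K\cup\{v\}$ and $S\setminus K$ are not used by the tree. By (12) with $z=1/20$, they contain at most $2(s+1)$ edges with probability at most $(400e^{-0.7d})^{s+1}$. Summing over $s\ge1$, a bad pair exists with probability
$$O(kd^2e^{-1.4d})=O(yd^2e^{-0.4d})\to0.$$

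Assume these high-probability events and $Y_G=0$. Suppose an embedding sends some $u$ to $v\notin S$. By (10), every vertex of $T\cup\{v\}$ has at most two neighbors in $F$.

If $v$ has a neighbor in $T$, let $K$ be the union of the components of $H[T]$ that contain a neighbor of $v$. Otherwise $v$ has a neighbor $w\in F$, and $w$ is adjacent to $u$ by (10). In that case let $K$ be the component of $u$ in $H[T]$. Either way $(v,K)$ is bad, a contradiction. So every embedding has image $S$. ∎

### F. Proof of Theorem 1

If $x\to\infty$, then $P_{\rm perm}\to0$ by (9), and $\Phi_{\rm perm}\le\mathbb E[1/X!]\to0$. So the permutation formula holds whenever $x\to\infty$. We also use $P_{\rm perm}\le P_{\rm set}$, $\Phi_{\rm perm}\le\Phi_{\rm set}$ and $q^m\ge e^{-2d}$.

- **(Case i) $m$ is bounded, or $d\to\infty$ and $\rho>1$.** By (4), (5) and Chebyshev's inequality, $\Gamma\to0$ and $\mu/m!\to\infty$ in probability. By Lemma 5, $P_{\rm set}\le\mathbb E\min\{1,m!/\mu\}\to0$.
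- **(Case ii) $x,y\to\infty$.** Then $P_{\rm set}\to0$ by (9), and $\Phi_{\rm set}\to0$. This includes the case where $m,k\to\infty$ and $d$ is bounded.
- **(Case iii) $k$ and $d$ are bounded.** Then $x\to\infty$ and $\Pr(Y_G\ge1)\ge e^{-2d}$. By (9), $\limsup P_{\rm set}<1$.

In all remaining cases $d\to\infty$, $\rho\le1$, and $\min\{x,y\}$ is bounded.

- **(Case iv) $d/\log m\to\infty$.** Apply Proposition 8, noting that $\Phi_{\rm perm}\ge e^{-x}\to1$.
- **(Case v) $x\to\infty$.** Apply Proposition 10.
- **(Case vi) $d=O(\log m)$, and $x$ and $\Lambda$ are bounded.** Apply Proposition 9.
- **(Case vii) $d=O(\log m)$, $x$ is bounded, and $\Lambda\to\infty$.** We must show that $P_{\rm set}\to0$. Regard $\Lambda$ as a function of $k$, with $m$ and $p$ fixed. By (7), $\Lambda(1)\to0$. By the concavity of $1-\psi$, $\Lambda(i+1)\le2\Lambda(i)$ for $i\ge1$. For any fixed $M$, there is thus eventually $k'\le k$ with $M\le\Lambda(k')\le2M$. Proposition 9 applies to $(m+k',m,p)$, and the monotonicity in Lemma 5 gives $P_{\rm set}\le e^{-M}+o(1)$. Now let $M\to\infty$. ∎

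### G. Justification for the Thresholds

**Proof of Theorem 2.** Along a subsequence with $k+d$ bounded, recovery and (C3) both fail. Otherwise, Theorem 1 shows that recovery is achievable exactly when all three factors tend to $1$.

We have $\Gamma\to1$ if and only if $\tau\xi-\Delta\to-\infty$ in probability, which is (C1). By (6), $\Lambda\to0$ is equivalent to (C2). From the definitions, $\Phi_{\rm set}\to1$ if and only if $\min\{x,y\}\to0$, and $\Phi_{\rm perm}\to1$ if and only if $x\to0$.

Finally, for $1\le\ell\le m$, we have $\ell q^{m-1}\to0$ if and only if $d-\log\ell\to\infty$. This follows from $e^{-d-d^2/m}\le q^{m-1}\le2e^{-d}$, because $d^2/m$ is bounded whenever $d\le\log m+O(1)$. Take $\ell=\min\{m,k\}$ and $\ell=m$. ∎

**Proof of Corollary 3.** Put $\varphi(c,\gamma)=c-\gamma-\gamma\log(c/\gamma)$, with $\varphi(c,0)=c$. This function is strictly increasing in $c\ge\gamma$, and $\varphi(2\gamma,\gamma)=\gamma/\gamma_*$. Hence $c(\gamma)>2\gamma$ for $\gamma<\gamma_*$, and $c(\gamma)<2\gamma$ for finite $\gamma>\gamma_*$.

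Let $d/\log m\to c$. If $c=\infty$, then Proposition 8 or Case i shows that both probabilities are $\Gamma+o(1)$. If moreover $\gamma<\infty$, then $\rho=0$ and $\Gamma\to1$.

Now let $c<\infty$, so that $mh=(c+o(1))\log^2m$. By (4), $\Gamma\to0$ if $c<2\gamma$, and $\Gamma\to1$ if $c>2\gamma$. The case $c<2\gamma$ agrees with both parts, so assume $c\ge2\gamma$. For fixed $0<\beta<c$ and $j\sim\beta\log m$, (8) and the definition of $\lambda_j$ give
$$b_j=m^{-\varphi(c,\beta)+o(1)},\qquad\log\lambda_j=(\gamma-\beta+o(1))\log^2m.$$

If $c>c(\gamma)$, choose $\beta\in(\gamma,c)$ with $\varphi(c,\beta)>1$. Then $\Lambda\le mjb_j+m\lambda_j\to0$, and $x=m^{1-c+o(1)}\to0$. So both probabilities are $\Gamma+o(1)$. With (4), this proves (a) and the achievability in (b).

If $c<c(\gamma)$ and $\gamma>0$, choose $\beta<\gamma$ with $\varphi(c,\beta)<1$. Then $mb_j\to\infty$ and $\lambda_j\to\infty$, so $\Lambda\to\infty$. If $c<c(\gamma)$ and $\gamma=0$, then $y\ge x\to\infty$. In both cases the probabilities tend to $0$. ∎

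**Proof of Corollary 4.** Since $\log n=O(\log m)$, we have $\Gamma\to1$ whenever $d\to\infty$. If $d\ge3\log n$, then $x\to0$, and (7) gives $\Lambda\le n^2(p^2+q^2)^{m-1}\le n^2q^{m-1}\to0$. So we may assume $d=O(\log m)$.

(a) For fixed $j$,
$$mb_j\sim me^{-d}d^j/j!,\qquad\lambda_j\sim m^{1/\alpha-j}d^je^{-d}.$$
Suppose $\kappa>-\infty$. Then $xy=O(m^{1/\alpha-1})$. By the termwise bound preceding (7), the terms of $\Lambda$ with $j>r$ sum to $O(m^{1/\alpha-r-2}d^{2r+2})=o(1)$. If $\kappa=\infty$, then also $mb_j\to0$ for $0\le j\le r$, so both probabilities tend to $1$.

If $\kappa$ is finite, then $mb_j\to0$ for $j<r$, while $mb_r\to a/r!$ and $\lambda_r\sim am^{1/\alpha-r-1}$. For $r\ge1$ this gives $x\to0$. It also gives $\Lambda\to a/r!$ if $1/\alpha\notin\mathbb N$, and $\Lambda\to a(1-\psi(a))/r!$ if $1/\alpha\in\mathbb N$. For $r=0$ it gives $\Lambda\to0$, $x\to a$ and $y\to\infty$, so $\Phi_{\rm set}$ and $\Phi_{\rm perm}$ tend to $e^{-a}$.

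Suppose $\kappa=-\infty$. If $x\to\infty$, then $y\to\infty$ as well. Otherwise $d\sim\log m$ and $r\ge1$, so $mb_r\to\infty$, $\lambda_r\to\infty$ and $\Lambda\to\infty$. Either way both probabilities tend to $0$.

(b) It suffices to show that (C3) implies (C1) and (C2). It implies $d\to\infty$, and hence (C1). By (7), $\Lambda=O(xyd^2/m)$. If $k\le m$, then $y\to0$ and $\Lambda=O(yd^2e^{-d})\to0$. If $k>m$, then $x\to0$ and $\Lambda=O(x^2nd^2/m^2)\to0$. ∎

## V. Conclusion and Future Research Direction

Exact subgraph alignment has three obstructions: disjoint copies, replaceable vertices of positive degree, and isolated vertices. Their effects on the optimal success probability multiply, and this settles when each recovery criterion is achievable.

We have not computed the limit of $P_{\rm set}$ when both $n-m$ and $mp$ are bounded. Natural next questions are the corresponding formula for the subsampled model of [3], and whether efficient algorithms reach the thresholds of Corollary 4.

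## Appendix A: Proof of Lemma 5

The injection $\pi^{-1}$ is uniform and independent of $G$, and together they determine $H_\pi$. Its posterior is therefore uniform over the embeddings, as observed in [1]. Every image set carries exactly $\mathrm{Aut}_H$ embeddings, so the posterior of $S$ is also uniform. This gives both formulas. Deleting a vertex outside $S$ cannot create an embedding, which gives the monotonicity.

For (1), condition on $H$. In the independent graph, let $E_\sigma$ be the event that $\sigma$ is an embedding. By symmetry,
$$j\Pr(Z^\circ=j)=\sum_\sigma\Pr(E_\sigma)\Pr(Z^\circ=j\mid E_\sigma)=\mu\Pr(Z^\circ=j\mid E_{\rm id}).$$
Conditioned on $E_{\rm id}$, the independent graph has the law of $G$ given $H$. This proves the identity. Dividing by $j\mu$ and summing over $j\ge1$ gives $\mathbb E[1/Z\mid H]=\Pr(Z^\circ\ge1\mid H)/\mu\le1/\mu$. ∎

## Appendix B: Proof of Lemma 6

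Fix $\eta\in(0,1)$. By Chernoff's bound, the probability that some $U$ has $|e(U)-p\binom{|U|}2|>\eta m^2p$ is at most $2^{m+1}e^{-\Omega(\eta^2md)}$. This tends to $0$, also when $\eta\to0$ slowly enough. The first claim now follows from (2).

For the second claim, use $\Pr(\mathrm{Bin}(N,p)\ge t)\le(eNp/t)^t$. The probability that some $U$ with $1\le r=|U|\le m/20$ has $e(U)\ge rd/4$ is at most
$$\sum_{1\le r\le m/20}\Big(\frac{em}r\Big)^r\Big(\frac{2er}m\Big)^{rd/4}\le\sum_{r\ge1}\big(2e^2\,2^{1-d/4}\big)^r\to0.$$
Outside this event,
$$W(U)\le\frac{rd}4\log\frac1p+\frac{r^2}2\log\frac1q\le\frac{rmh}4,$$
because $2r/m\le q$. ∎

## Appendix C: Comparison

**Achievability.** The achievability theorems of [1] assert set recovery when $\frac m2h-\log n\to\infty$, and permutation recovery when also $mp-\log m\to\infty$. They do not hold in that generality. Take $m=\lfloor n^{0.3}\rfloor$ and $mp=\log m+\log\log m$. Both hypotheses hold, yet Corollary 4 with $r=2$ gives $P_{\rm set}\to0$. The first-moment computation in [1] treats $G$ as independent of $H$, and so misses copies that overlap the true one.

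The revised theorem in [2] adds a density hypothesis with $C_\varepsilon>576$, where $C_\varepsilon\to\infty$ as $\varepsilon\to0$. Corollary 3 shows that the critical density along the entropy threshold is $mp\sim2\gamma_*\log m\approx6.52\log m$. Above it, the factor $2+\varepsilon$ of [2] is replaced by an additive window. Below it, Corollaries 3(b) and 4 give a different threshold.

**Converse.** If $\frac m2h-\log n\to-\infty$, then (C1) fails by (4). Theorem 2 therefore proves the converse conjectured in [1], which contains the converse of [2]. If also $k+d\to\infty$, Theorem 1 gives the stronger conclusion $P_{\rm set}\to0$.
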